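\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}
\usepackage{indentfirst}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}

\title{\bfseries A short proof of the error bound for matrix completion under weakened moment assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Li, Tang and Zhang (arXiv:2112.04358) on matrix completion when the noise has only a finite $(1+\epsilon)$-th moment. We bound one exponential moment on one nuclear norm ball and then complete a square. Restricted strong convexity, the cone condition, peeling and concentration inequalities for empirical processes are not needed. The only theorem quoted without proof is the Golden--Thompson inequality. The Frobenius and nuclear norm rates are recovered in full, with explicit constants, fewer conditions on the parameter matrix and a smaller failure probability.
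\end{abstract}

\section{Introduction}

Nuclear norm penalized least squares is a standard method for recovering a low-rank matrix from noisy entries. For sub-exponential noise, Negahban and Wainwright (2012)\cite{NW} and Klopp (2014)\cite{Klopp} showed that it attains the minimax rate up to a logarithmic factor. Fan et al. (2021)\cite{FWZ} truncated the responses and kept this rate under a $(2+\epsilon)$-th moment condition. Li et al. (2021)\cite{LTZ} extended the analysis of that estimator to noise with a finite moment of order $\alpha\in(1,2]$, where the exponent $1/2$ in the rate becomes $(\alpha-1)/\alpha$. Later, Yu et al. (2024)\cite{YSZ} studied a Huber-type estimator under finite variance, and Liu and Weng (2024)\cite{LW} removed the logarithmic factor from its rate under additional conditions.

The established analysis of these estimators has two parts (see \cite[Section 3]{LW} for an account). First, a matrix concentration inequality for the gradient of the loss confines the error to a cone of nearly low-rank matrices. Second, the loss is shown to be restricted strongly convex. The second part is the harder one. Negahban and Wainwright (2012)\cite{NW} proved it with covering and peeling arguments. Klopp (2014)\cite{Klopp} dispensed with the covering, and used peeling, Massart's concentration inequality, symmetrization, contraction and a bound for a second random matrix. Wainwright (2019)\cite{Wainwright} and Liu and Weng (2024)\cite{LW} used other peeling schemes. For Lipschitz losses, Elsener and van de Geer (2018)\cite{EG} and Alquier et al. (2019)\cite{ACL} worked with the curvature of the expected loss instead. They also used peeling, and their bounds scale with a deterministic Lipschitz constant, which in the present problem grows with the truncation level. This leads us to ask:

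\emph{Can the rate under weak moments be proved from a single probabilistic estimate?}

We show that it can, for Theorem 1 of Li et al. (2021)\cite{LTZ} as stated there. The approach is closest to that of van de Geer (2008)\cite{Geer} for the Lasso, from which we take the idea of using convexity to shrink the error into a fixed ball of the penalty norm. Related localizations appear in Lecu\'e and Mendelson (2018)\cite{LM} and, for matrix completion, in \cite{ACL}. The other tools are also known. The contraction principle is from Ledoux and Talagrand (1991)\cite{LT}, and it was applied inside an exponential moment by Belloni and Chernozhukov (2011)\cite{BC}, among others. The trace argument is that of Ahlswede and Winter (2002)\cite{AW}. Our contribution is to combine them while letting each observation keep its own random Lipschitz constant. The design and the heavy-tailed noise then enter through the same random matrix, and one application of Markov's inequality replaces both parts of the usual analysis.

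Section \ref{sec2} states the theorem and explains the simplification, and Section \ref{sec3} concludes. The complete proof is in Appendix A.

\subsection*{Notation}
We write $[n]=\{1,\ldots,n\}$ and $\langle A,B\rangle=\tr(A^{T}B)$. The symbols $\|A\|_{\max}$, $\|A\|_{F}$, $\|A\|_{\star}$ and $\|A\|_{\op}$ stand for the entrywise maximum, Frobenius, nuclear and operator norms. They satisfy $\|A\|_F\le\|A\|_\star\le\sqrt{\operatorname{rank}(A)}\|A\|_F$ and $\langle A,B\rangle\le\|A\|_{\op}\|B\|_\star$. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. For dimensions $d_1,d_2$ and sample size $n$, put
$$
d=d_1\vee d_2\ge 2,\qquad D=d_1+d_2,\qquad \eta=\frac{d\log D}{n}.
$$
Finally, $\sigma_1,\ldots,\sigma_n$ are independent uniform signs, independent of all other variables.

\section{Parameter matrix estimation of the matrix completion model}\label{sec2}

\subsection{The estimator and its statistical error rate}

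We observe $n$ independent pairs $(X_i,y_i)$ with
$$
y_i=\langle X_i,\Theta^{\star}\rangle+\varepsilon_i,\qquad \E(\varepsilon_i\mid X_i)=0,
$$
where each $X_i$ is uniform on $\{\sqrt{d_1d_2}\,e_je_k^{T}\}_{j\in[d_1],k\in[d_2]}$. Let $\widetilde y_i=\operatorname{sign}(y_i)(|y_i|\wedge\tau)$, and for $R>0$ let $\mathcal B=\{\Theta\in\mathbb R^{d_1\times d_2}:\|\Theta\|_{\max}\le R/\sqrt{d_1d_2}\}$. The estimator of \cite{FWZ,LTZ} is
\begin{equation}\label{est}
\widehat\Theta\in\underset{\Theta\in\mathcal B}{\operatorname{argmin}}\left\{\frac1n\sum_{i=1}^n\big(\widetilde y_i-\langle X_i,\Theta\rangle\big)^2+\lambda\|\Theta\|_\star\right\}.
\end{equation}
Those papers expand the square and drop the term $\frac1n\sum_i\widetilde y_i^{\,2}$, which does not affect the minimizers.

\begin{theorem}\label{thm}
Assume that $n\ge d\log D$ and that:\par
(1) $\Theta^\star\in\mathcal B$ and $\operatorname{rank}(\Theta^\star)\le r$, where $r\ge1$;\par
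(2) for some $\alpha\in(1,2]$ and all $i\in[n]$, $\E\big(\E(|\varepsilon_i|^\alpha\mid X_i)^{\log d}\big)\le M_\alpha<\infty$.\par
Put $L_\alpha=2^{\alpha-1}\big(R^\alpha+eM_\alpha^{1/\log d}\big)$ and $\tau_0=(L_\alpha/\eta)^{1/\alpha}$. Given $\delta>1$ and $\kappa\ge1$, take
$$
\tau_0/\kappa\le\tau\le\kappa\tau_0\qquad\text{and}\qquad\lambda\ge80\,\kappa\,\delta\,L_\alpha^{\frac1\alpha}\,\eta^{\frac{\alpha-1}{\alpha}}.
$$
Then, with probability at least $1-D^{4(1-\delta)}$, every minimizer in (\ref{est}) satisfies
$$
\big\|\widehat\Theta-\Theta^\star\big\|_F\le4\sqrt r\,\lambda\qquad\text{and}\qquad\big\|\widehat\Theta-\Theta^\star\big\|_\star\le5r\lambda .
$$
\end{theorem}

\begin{remark}
Theorem \ref{thm} contains Theorem 1 of Li et al. (2021)\cite{LTZ}. Their truncation level is $\tau\asymp\tau_0$, and $\kappa$ is the constant implicit in this relation. Their regularization parameter
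$$
\lambda=4C\left(\frac{(d_1\vee d_2)\log(d_1+d_2)}{n}\right)^{\frac{\alpha-1}{\alpha}}\Big(L_\alpha^{\frac1\alpha}\delta+R\delta+L_\alpha^{\frac1\alpha}\Big)
$$
is admissible for any $C\ge20\kappa$, and their two error bounds follow with $C_3=16C$ and $C_4=20C$. The failure probability $D^{4(1-\delta)}$ is smaller than their $2D^{1-\delta}+C_1e^{-C_2D}$. Their conditions $\|\Theta^\star\|_F\le1$ and $\|\Theta^\star\|_{\max}/\|\Theta^\star\|_F\le R/\sqrt{d_1d_2}$ are not required.
\end{remark}

\subsection{Reduction to one nuclear norm ball}

Define the excess loss of the $i$-th observation by
$$
\ell_i(\Delta)=\big(\widetilde y_i-\langle X_i,\Theta^\star+\Delta\rangle\big)^2-\big(\widetilde y_i-\langle X_i,\Theta^\star\rangle\big)^2,
$$
and fix the deterministic set
$$
K=\{\Delta:\ \Theta^\star+\Delta\in\mathcal B,\ \|\Delta\|_\star\le\rho\},\qquad\rho=5r\lambda .
$$
It is compact and convex, and it contains $0$. The probabilistic part of the proof shows only that, with the stated probability,
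\begin{equation}\label{event}
\frac1n\sum_{i=1}^n\ell_i(\Delta)\ge\|\Delta\|_F^2-\frac{\lambda\rho}{2}\qquad\text{for all }\Delta\in K.
\end{equation}
The error term in (\ref{event}) does not depend on $\Delta$, so there is nothing to peel. This weak bound is enough because, when $\|\Delta\|_\star=\rho$, the penalty and the term $\|\Delta\|_F^2$ together raise the objective by more than $\lambda\rho/2$. Convexity then keeps the error inside $K$.

\begin{remark}
As a function of $\langle X_i,\Delta\rangle$, the loss $\ell_i$ is Lipschitz on $K$ with constant $4(|\widetilde y_i|\vee R)$. The largest possible value of this constant is of order $\tau$. Using that value in the theory for Lipschitz losses would call for $\lambda$ of order $\tau\sqrt\eta\asymp L_\alpha^{1/\alpha}\eta^{1/2-1/\alpha}$, which does not tend to zero with $\eta$. The root mean square of the constant is smaller by a factor of order at least $\eta^{-1/2}$. Keeping the constant random therefore gives the required order $\tau\eta\asymp L_\alpha^{1/\alpha}\eta^{(\alpha-1)/\alpha}$.
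\end{remark}

\section{Concluding remarks}\label{sec3}

We have derived the matrix completion theorem of Li et al. (2021)\cite{LTZ} from the single event (\ref{event}). The moment order $\alpha$ enters only through two scalar bounds for the truncated response. The rank enters only through the radius $\rho$ and the last, deterministic step, where one inequality yields both error bounds. Since the estimator is unchanged, we refer to \cite{LTZ} for simulations. That paper also has a separate result on the varying index coefficient model and asks whether the matrix completion rate is sharp. Neither is addressed here.

\section*{Appendix A. Proof of Theorem \ref{thm}}

\subsection*{A.1 Two classical lemmas}

Both lemmas are standard, and we prove them to keep the argument self-contained. The first is the exponential case of the contraction principle (see \cite[Theorem 4.12]{LT} and its proof).

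\begin{lemma}\label{contr}
Let $g_1,\ldots,g_n$ be bounded real functions on a nonempty set $K$, and let $\varphi_1,\ldots,\varphi_n:\mathbb R\to\mathbb R$ be $1$-Lipschitz with $\varphi_i(0)=0$. Then
$$
\E\sup_K e^{\sum_i\sigma_i\varphi_i(g_i)}\le\E\sup_K e^{\sum_i\sigma_ig_i}.
$$
\end{lemma}

\begin{proof}
Remove the $\varphi_i$ one at a time, conditioning on the other signs. It suffices to show that $\E\sup_K ae^{\sigma\varphi(g)}\le\E\sup_K ae^{\sigma g}$ for one sign $\sigma$ and a bounded function $a>0$. Define $c>0$ and $m\in\mathbb R$ by the two equations $\sup_K ae^{\pm g}=ce^{\pm m}$. Then $a\le ce^{-|g-m|}$, and so $ae^{\pm\varphi(g)}\le ce^{\pm\varphi(m)}$. Hence the left side is at most $c\cosh\varphi(m)\le c\cosh m$, which equals the right side.
\end{proof}

The second follows \cite{AW}. It uses the Golden--Thompson inequality \cite{Golden,Thompson}, which states that $\tr e^{A+B}\le\tr(e^Ae^B)$ for real symmetric matrices $A$ and $B$.

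\begin{lemma}\label{mat}
Let $(w_i,X_i)$, $i\in[n]$, be independent pairs with $X_i$ as in Section \ref{sec2}, $|w_i|\le1/d$ and $\E(w_i^2\mid X_i)\le v$. Then
$$
\E\exp\Big\|\sum_{i=1}^n\sigma_iw_iX_i\Big\|_{\op}\le De^{ndv}.
$$
\end{lemma}

\begin{proof}
Let $H_i=\sigma_iw_i\left(\begin{smallmatrix}0&X_i\\X_i^T&0\end{smallmatrix}\right)$ and $S_k=\sum_{i\le k}H_i$. The norm in the statement is the largest eigenvalue of $S_n$, so its exponential is at most $\tr e^{S_n}$. We have $\E H_i=0$ and $\|H_i\|_{\op}\le1$. Also $\E H_i^2\preceq dvI$, because $\E X_iX_i^T=d_2I$ and $\E X_i^TX_i=d_1I$. Since $e^x\le1+x+x^2$ on $[-1,1]$, it follows that $\E e^{H_i}\preceq(1+dv)I$. By the Golden--Thompson inequality and independence,
$$
\E\tr e^{S_k}\le\tr\big(\E e^{S_{k-1}}\,\E e^{H_k}\big)\le e^{dv}\,\E\tr e^{S_{k-1}}.
$$
Iterating from $\tr e^{S_0}=D$ proves the claim.
\end{proof}

\subsection*{A.2 The main argument}

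Put $\bar\tau=\kappa\tau_0$ and $b_i=|\widetilde y_i|\vee R$. The condition on $\lambda$ reads $\lambda\ge80\delta\eta\bar\tau$. Since $\eta\le1$, we have $R\le L_\alpha^{1/\alpha}\le\tau_0$, and hence $b_i\le\bar\tau$.

\medskip
\noindent\textbf{Step 1: the expected loss.}
Each value of $X_i$ has probability at least $d^{-2}$. Thus the moment condition gives $\E(|\varepsilon_i|^\alpha\mid X_i)\le(d^2M_\alpha)^{1/\log d}=e^2M_\alpha^{1/\log d}$, and so
$$
\E\big((R+|\varepsilon_i|)^\alpha\mid X_i\big)\le eL_\alpha\le3\eta\tau_0^\alpha .
$$
Both $b_i$ and $|y_i|$ are at most $R+|\varepsilon_i|$. From $b_i^2\le\bar\tau^{2-\alpha}b_i^\alpha$ and $|\widetilde y_i-y_i|\le\tau^{1-\alpha}|y_i|^\alpha$ we obtain
\begin{equation}\label{mom}
\E(b_i^2\mid X_i)\le3\eta\bar\tau^2,\qquad\E\big(|\widetilde y_i-y_i|\,\big|\,X_i\big)\le3\eta\bar\tau .
\end{equation}
Now $\ell_i(\Delta)=\langle X_i,\Delta\rangle^2-2(\varepsilon_i+\widetilde y_i-y_i)\langle X_i,\Delta\rangle$ and $\E\langle X_i,\Delta\rangle^2=\|\Delta\|_F^2$. For $\Delta\in K$ we have $\E|\langle X_i,\Delta\rangle|\le\|\Delta\|_F\le\rho$. Together with $\E(\varepsilon_i\mid X_i)=0$, this yields
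\begin{equation}\label{mean}
\E\ell_i(\Delta)\ge\|\Delta\|_F^2-6\eta\bar\tau\rho\qquad\text{for all }\Delta\in K.
\end{equation}

\medskip
\noindent\textbf{Step 2: one exponential moment.}
Let $Z=\sup_K\sum_i(\E\ell_i-\ell_i)$ and $t=1/(8d\bar\tau\rho)$. Let $\ell_i'$ be the excess losses of an independent copy of the sample. Jensen's inequality, the symmetry of $\ell_i'-\ell_i$ and the bound $e^{x+y}\le(e^{2x}+e^{2y})/2$ give, in turn,
$$
\E e^{tZ}\le\E\sup_Ke^{t\sum_i(\ell_i'-\ell_i)}=\E\sup_Ke^{t\sum_i\sigma_i(\ell_i'-\ell_i)}\le\E\sup_Ke^{2t\sum_i\sigma_i\ell_i}.
$$
Because $|\langle X_i,\Theta\rangle|\le R$ for $\Theta\in\mathcal B$,
$$
|\ell_i(\Delta)-\ell_i(\Delta')|\le4b_i|\langle X_i,\Delta-\Delta'\rangle|\qquad\text{for }\Delta,\Delta'\in K.
$$
Given the data, we can therefore write $2t\ell_i=\varphi_i(g_i)$, where $g_i(\Delta)=8tb_i\langle X_i,\Delta\rangle$ and $\varphi_i$ is $1$-Lipschitz on the interval $g_i(K)$ with $\varphi_i(0)=0$. Extend $\varphi_i$ to $\mathbb R$ by its values at the endpoints. Apply Lemma \ref{contr} conditionally on the data, and use $\|\Delta\|_\star\le\rho$ on $K$. This gives
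$$
\E e^{tZ}\le\E\sup_{\Delta\in K}\exp\Big\langle8t\sum_{i=1}^n\sigma_ib_iX_i,\Delta\Big\rangle\le\E\exp\Big\|\sum_{i=1}^n\sigma_i\frac{b_i}{d\bar\tau}X_i\Big\|_{\op}\le De^{3n\eta/d}=D^4 .
$$
The last inequality is Lemma \ref{mat} with $v=3\eta/d^2$, which applies by (\ref{mom}) and $b_i\le\bar\tau$. By Markov's inequality, with probability at least $1-D^{4(1-\delta)}$ we have $tZ\le4\delta\log D$, that is, $Z/n\le32\delta\eta\bar\tau\rho$. Since $(32\delta+6)\eta\bar\tau\le\lambda/2$, this bound and (\ref{mean}) imply (\ref{event}).

\medskip
\noindent\textbf{Step 3: completing the square.}
We first recall the usual lower bound for the penalty. Let $P$ and $Q$ be the orthogonal projections onto the column and row spaces of $\Theta^\star$. For any $\Delta$, put $\Delta_2=(I-P)\Delta(I-Q)$ and $\Delta_1=\Delta-\Delta_2=P\Delta+(I-P)\Delta Q$. Then $\operatorname{rank}(\Delta_1)\le2r$, and orthogonality gives $\|\Delta_1\|_F\le\|\Delta\|_F$ and $\|\Theta^\star+\Delta_2\|_\star=\|\Theta^\star\|_\star+\|\Delta_2\|_\star$. Hence
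\begin{equation}\label{pen}
\|\Theta^\star+\Delta\|_\star-\|\Theta^\star\|_\star\ge\|\Delta_2\|_\star-\|\Delta_1\|_\star\ge\|\Delta\|_\star-2\sqrt{2r}\,\|\Delta\|_F .
\end{equation}

Suppose that (\ref{event}) holds. Take $\Delta=s(\widehat\Theta-\Theta^\star)$, where $s$ is the largest number in $(0,1]$ for which $\|\Delta\|_\star\le\rho$. Then $\Delta\in K$. The objective in (\ref{est}) is convex and is no larger at $\widehat\Theta$ than at $\Theta^\star$, so
$$
\frac1n\sum_{i=1}^n\ell_i(\Delta)+\lambda\big(\|\Theta^\star+\Delta\|_\star-\|\Theta^\star\|_\star\big)\le0 .
$$
Inserting (\ref{event}) and (\ref{pen}), and recalling that $\rho=5r\lambda$, we find
$$
\big(\|\Delta\|_F-\sqrt{2r}\,\lambda\big)^2+\lambda\|\Delta\|_\star\le\frac{\lambda\rho}{2}+2r\lambda^2=\frac92\,r\lambda^2 .
$$
In particular $\|\Delta\|_\star\le\frac92r\lambda<\rho$. This forces $s=1$, so $\Delta=\widehat\Theta-\Theta^\star$ and the nuclear norm bound holds. The same inequality gives $\|\Delta\|_F\le\big(\sqrt2+\sqrt{9/2}\big)\sqrt r\,\lambda\le4\sqrt r\,\lambda$. \qed

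\begin{thebibliography}{99}

\bibitem{AW} Ahlswede, R. and Winter, A. (2002). Strong converse for identification via quantum channels. \emph{IEEE Transactions on Information Theory}, \textbf{48}(3):569--579.

\bibitem{ACL} Alquier, P., Cottet, V. and Lecu\'e, G. (2019). Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. \emph{Annals of Statistics}, \textbf{47}(4):2117--2144.

\bibitem{BC} Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. \emph{Annals of Statistics}, \textbf{39}(1):82--130.

\bibitem{EG} Elsener, A. and van de Geer, S. (2018). Robust low-rank matrix estimation. \emph{Annals of Statistics}, \textbf{46}(6B):3481--3509.

\bibitem{FWZ} Fan, J., Wang, W. and Zhu, Z. (2021). A shrinkage principle for heavy-tailed data: High-dimensional robust low-rank matrix recovery. \emph{Annals of Statistics}, \textbf{49}(3):1239--1266.

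\bibitem{Golden} Golden, S. (1965). Lower bounds for the Helmholtz function. \emph{Physical Review}, \textbf{137}:B1127--B1128.

\bibitem{Klopp} Klopp, O. (2014). Noisy low-rank matrix completion with general sampling distribution. \emph{Bernoulli}, \textbf{20}(1):282--303.

\bibitem{LM} Lecu\'e, G. and Mendelson, S. (2018). Regularization and the small-ball method I: Sparse recovery. \emph{Annals of Statistics}, \textbf{46}(2):611--641.

\bibitem{LT} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer, Berlin.

\bibitem{LTZ} Li, K., Tang, S. and Zhang, L. (2021). Robust parameter estimation of regression models under weakened moment assumptions. arXiv:2112.04358.

\bibitem{LW} Liu, D. and Weng, H. (2024). Sharp bounds for multiple models in matrix completion. arXiv:2411.13199.

\bibitem{NW} Negahban, S. and Wainwright, M. J. (2012). Restricted strong convexity and weighted matrix completion: Optimal bounds with noise. \emph{Journal of Machine Learning Research}, \textbf{13}:1665--1697.

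\bibitem{Thompson} Thompson, C. J. (1965). Inequality with applications in statistical mechanics. \emph{Journal of Mathematical Physics}, \textbf{6}:1812--1813.

\bibitem{Geer} van de Geer, S. (2008). High-dimensional generalized linear models and the lasso. \emph{Annals of Statistics}, \textbf{36}(2):614--645.

\bibitem{Wainwright} Wainwright, M. J. (2019). \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press.

\bibitem{YSZ} Yu, M., Sun, Q. and Zhou, W.-X. (2024). Low-rank matrix recovery under heavy-tailed errors. \emph{Bernoulli}, \textbf{30}(3), doi:10.3150/23-BEJ1675.

\end{thebibliography}

\end{document}
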